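# How Much Past Is Enough: The Lag of Generic Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive control replaces the state of a plant with a finite window of past inputs and outputs. For piecewise affine (PWA) systems, the existence of such a window is usually assumed, although it can fail. We determine when it holds generically for discrete-time PWA systems with $n$ states, $m$ inputs and $p$ outputs. We prove that: *(i)* if $p>m$, then for all parameters outside a proper algebraic set, $\lfloor 2n/(p-m)\rfloor+1$ noise-free samples determine the current state, for every input and regardless of the number of modes and of the partition; *(ii)* in the class of all PWA systems on a given state-dependent partition, this window cannot be shortened; *(iii)* in that class, if $p\le m$, a nonempty open set of systems has no autoregressive model of any order; and *(iv)* for any $p$ and $m$, generic parameters and almost every input, $\lfloor 2n/p\rfloor+1$ samples suffice. Results *(i)* and *(iv)* also hold within continuous PWA systems and within systems with affine sensors.

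## I. Introduction

The fundamental lemma [1] and data-enabled predictive control (DeePC) [2] rely on a basic property of linear systems. Their lag is at most their order, so a short window of past samples fixes the response to any future input. Giacomelli et al. [3] recently proposed a behavioral framework that carries DeePC over to PWA systems. Its first step replaces the state-space model with a piecewise affine autoregressive (PWARX) model. This step is justified by assuming finite-time observability and two further conditions, and the window used in their experiments is chosen heuristically. Much of hybrid system identification also starts from a PWARX model [4]. If no finite window determines the next output, neither more data nor a better regularizer can make such a predictor exact.

Existing results do not say how restrictive this assumption is. Paoletti et al. [5] give necessary and sufficient conditions for a given PWA system to have an input-output representation. Bemporad et al. [6] show that the observability horizon is not bounded by the order, and observability of hybrid systems is undecidable in general [7]. For switched systems with hidden modes, rank tests over pairs of modes or mode sequences are given in [8], [9]. To our knowledge, it was not known whether a typical PWA state-space system has finite lag, or how that lag grows with the number of modes.

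Much more is known for smooth systems. Takens [10] and Aeyels [11] proved that $2n+1$ samples generically determine the state of an autonomous system. Observability for all inputs is generic when there are more outputs than inputs, as shown by Gauthier and Kupka [12] in continuous time and by Ammar and Vivalda [13] for controlled diffeomorphisms of compact manifolds. Typical input sequences are treated in [14]. These arguments, including the polynomial version in [15], need perturbations rich enough to act independently at the sampled points or derivatives. PWA systems lack this freedom. Each mode has finitely many parameters, which are reused every time either of two trajectories visits it. Moreover, the dynamics need not be continuous or invertible.

*Contribution.* We prove a genericity theorem in which only the system matrices vary. For $p>m$, it gives an exact PWARX model whose order depends on $(n,m,p)$ alone. For the class of all PWA systems on a state-dependent partition, we show that this order is optimal and that **finite lag is generic if and only if $p>m$**. Hence the PWARX premise of [3] holds almost always for plants with more sensors than actuators, while it can fail robustly for single-input single-output plants. For generic parameters, an arbitrarily small random dither removes the resulting ambiguity almost surely.

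Our proof replaces local perturbations with a degeneration in which the eigenvalues have infinitely different sizes. Tracking ties between leading terms is a standard device of tropical geometry [16], and one counting step is a linear version of Abhyankar's inequality [17]. The new ingredient is an integer potential, confined to $[0,2n]$, that gains at least $p-m$ at each step for as long as two trajectories remain distinct but indistinguishable.

*Outline.* Section II gives the setting, and Section III links state reconstruction to PWARX models. The main results are in Section IV, and their consequences for prediction are in Section V. Section VI presents an example. The longer proofs are in the Appendix.

*Notation.* We write $[S]=\{1,\dots,S\}$, use $[a,b]$ for integer intervals, and set $v_{[a,b]}=\mathrm{col}(v_a,\dots,v_b)$. The $k$-th entry of a vector $v$ is $v^k$. The cardinality of a set $Z$ is $\#Z$, and $\mathbb I(\cdot)$ is the indicator of a statement. A property is *generic* in a finite-dimensional real space if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full measure. We use the standard facts that projections of semialgebraic sets are semialgebraic, and that a semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

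## II. Setting & Goal

Let $n,p\ge1$ and $m\ge0$. Let $\mathcal P_1,\dots,\mathcal P_S$ be disjoint convex polyhedra covering $\mathbb R^{n+m}$, each defined by finitely many strict or non-strict inequalities. We consider

$$
\begin{aligned}
x_{t+1}&=A_ix_t+B_iu_t+f_i,\\
y_t&=C_ix_t+D_iu_t+g_i,
\end{aligned}
\qquad\text{if }(x_t,u_t)\in\mathcal P_i. \tag{1}
$$

The index $i$ is the active mode. Neither the mode nor the state is measured. A *trajectory* is a sequence $w_t=\mathrm{col}(u_t,y_t)$ generated from some $x_0\in\mathbb R^n$.

A generic system of the form (1) is discontinuous, so we also treat structured subclasses. Fix a linear space $\mathcal W$ of scalar functions that are affine on each cell, and assume that it contains all affine functions. The associated *model class* consists of the systems whose state-update and output components all lie in $\mathcal W$. Its subclass with affine outputs is also called a model class. Examples are:

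- the *full class* (1), in which all local matrices are free;
- all continuous PWA systems on the partition;
- systems built from affine terms and a given set of ReLU, saturation or relay elements.

Stacking a basis of $\mathcal W$ into a map $\phi$, each of these systems can be written as

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+f+E\,\phi(x_t,u_t),\\
y_t&=Cx_t+Du_t+g+G\,\phi(x_t,u_t),
\end{aligned} \tag{2}
$$

where $\phi(x,u)=\Phi_i\,\mathrm{col}(1,x,u)\in\mathbb R^q$ on $\mathcal P_i$. Affine outputs correspond to $G=0$. We set $\theta=(A,B,f,C,E)$.

**Definition 1 (Lag).** The *lag* is the least $\rho$ such that any two trajectories that share $u_{[0,\rho]}$ and $y_{[0,\rho-1]}$ also share $y_\rho$. It is infinite if there is no such $\rho$.

**Definition 2 (Determinability).** The system is *$\rho$-determinable* if any two solutions that share $u_{[0,\rho-1]}$ and $y_{[0,\rho-1]}$ also share $x_\rho$.

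A system with infinite lag has no exact autoregressive model, piecewise affine or otherwise. Our first goal is to decide when finite lag is generic. Our second goal is to find the shortest window that works generically.

## III. From determinability to PWARX behaviors

For a mode sequence $s\in[S]^{\rho+1}$, let $\mathcal B_s$ be the set of windows $w_{[0,\rho]}$ that the system generates under $s$. Let $\mathcal R_s$ be the set of their *regressors* $(u_{[0,\rho]},y_{[0,\rho-1]})$. The second part of the next lemma adapts the weaving argument for linear systems [18].

**Lemma 1 (PWARX representation).** *Let the system be $\rho$-determinable. Then its lag is at most $\rho$, and:*

*(a) each $\mathcal B_s$ is a convex polyhedron and is the graph of an affine map on $\mathcal R_s$;*

*(b) a sequence of length greater than $\rho$ is a trajectory if and only if each of its windows of length $\rho+1$ lies in $\bigcup_s\mathcal B_s$.*

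*Proof.* The regressor determines $(x_\rho,u_\rho)$ and hence $y_\rho$. The pairs $(x_0,u_{[0,\rho]})$ that produce $s$ form a convex polyhedron, and $\mathcal B_s$ is an affine image of it. A map with a convex graph is affine, which proves (a).

Necessity in (b) follows from time invariance. For sufficiency, suppose that $x_0$ generates $w_{[0,t]}$ for some $t\ge\rho$. Some solution generates $w_{[t+1-\rho,t+1]}$. The two solutions share the $\rho$ samples ending at time $t$, so they share $x_{t+1}$. Hence $x_0$ generates $w_{[0,t+1]}$, and we conclude by induction. ∎

Thus determinability yields a PWARX model, defined on the regressors that can occur, with exactly the trajectories of (1).

## IV. Does a generic PWA system have finite lag?

### A. More outputs than inputs

Fix the mode sequences of two solutions with a common input, and write $z_t=\mathrm{col}(1,x_t,u_t)$ and $z_t'=\mathrm{col}(1,x_t',u_t)$. Equality of the outputs on $[0,T-1]$ gives a linear system of the form

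$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+f+EM_tz_t+\psi_t,\\
x_{t+1}'&=Ax_t'+Bu_t+f+EM_t'z_t'+\psi_t,\\
0&=C(x_t-x_t')+G(M_tz_t-M_t'z_t'),
\end{aligned}
\qquad t\in[0,T-1]. \tag{3}
$$

Here $M_t,M_t'\in\{\Phi_1,\dots,\Phi_S\}$ and $\psi_t=0$. Nonzero $\psi_t$ will be needed for Theorem 3.

The unknowns $(x_0,x_0',u)$ have $2n+mT$ entries and must satisfy $pT$ output equations. This suggests the threshold $(p-m)T>2n$. However, the equations share their coefficients and can be dependent for every $\theta$. The next result shows that the count is nevertheless correct for solutions that never merge.

**Proposition 1 (Indistinguishable solutions merge).** *Let $(p-m)T>2n$, and fix arbitrary real $G$, $M_t$, $M_t'$ and $\psi_t$. For generic $\theta$, every solution of (3) has $x_t=x_t'$ for some $t\in[0,T]$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Generic finite lag).** *Let $p>m$ and*

$$
\rho^\star=\left\lfloor\frac{2n}{p-m}\right\rfloor+1 .
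$$

*For any $\Phi_1,\dots,\Phi_S$ and $G$, there is a nonzero polynomial $\Delta$ such that, whenever $\Delta(\theta)\ne0$, system (2) is $\rho^\star$-determinable for every $D$, $g$ and every partition. Consequently, a generic system in any model class is $\rho^\star$-determinable and has an exact PWARX model of order $\rho^\star$.*

*Proof.* Apply Proposition 1 with $T=\rho^\star$ to each of the $S^{2T}$ pairs of mode sequences. Let $\Delta$ be the product of the resulting polynomials. If $\Delta(\theta)\neq0$, two solutions that share a window have the same state at some time $t\le T$. The dynamics are deterministic and the inputs agree, so $x_T=x_T'$.

The systems of a model class that are not $\rho^\star$-determinable form a semialgebraic set. The parametrization (2) of the class is linear and onto, and the preimage of this set has measure zero by Fubini's theorem. The set therefore has measure zero and lies in a proper algebraic set. Lemma 1 gives the PWARX model. ∎

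For $m=0$ and $p=1$, this is a delay reconstruction theorem for PWA maps with the classical length $2n+1$.

**Remark 1 (Initial state).** If the state update is injective in $x$ for each $u$, equal final states imply equal initial states. For such systems, Theorem 1 also gives the finite-time observability assumed in [3]. Lemma 1 does not need this stronger property.

### B. Sharpness of the window & of the threshold

If the partition depends on the input alone, the mode is measured. We exclude this case as follows.

**Assumption 1 (State-dependent partition).** Two distinct cells, say $\mathcal P_1$ and $\mathcal P_2$, contain interior points $(\bar x_1,\bar u)$ and $(\bar x_2,\bar u)$ with the same input.

**Theorem 2 (Converse).** *Consider the full class on any partition satisfying Assumption 1.*

*(a) If $p>m$, a nonempty open set of systems has lag exactly $\rho^\star$.*

*(b) If $p\le m$, a nonempty open set of systems has infinite lag.*

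*In particular, finite lag is generic in this class if and only if $p>m$.*

*Proof.* See Appendix B. ∎

Two modes therefore suffice to reach the largest generic lag, and further modes never increase it.

### C. Recovering a finite window by dithering

For generic parameters, the ambiguity in Theorem 2(b) requires exceptional inputs.

**Theorem 3 (Almost every input).** *Let $m,p\ge1$ be arbitrary, set $\rho=\lfloor 2n/p\rfloor+1$, and fix $\phi$ and $G$ in (2). For generic $\theta$, there is a finite union $\mathcal N$ of affine hyperplanes in $\mathbb R^{m\rho}$ such that any two solutions that share $u_{[0,\rho-1]}\notin\mathcal N$ and $y_{[0,\rho-1]}$ also share $x_\rho$.*

*Suppose further that each input is a measurable function of past samples plus an independent dither that has a density. Then, with probability one, the last $\rho$ samples determine the state at every time $t\ge\rho$.*

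*Proof.* See Appendix C. ∎

## V. Implications for data-driven prediction

Theorem 1 fixes the depth of the data matrices, independently of the prediction horizon. Suppose that the modes of the offline data are known. Let $H_s$ collect the columns of the depth-$(\rho^\star+1)$ Hankel matrix that were recorded under the mode sequence $s$.

**Corollary 1 (Finite-depth fundamental lemma).** *Let $p>m$, $\Delta(\theta)\ne0$ and $L>\rho^\star$. Consider the conditions*

$$
w_{[t,t+\rho^\star]}=H_{s_t}\mathcal G_t,\qquad \mathbf 1^\top\mathcal G_t=1,\qquad t\in[0,L-\rho^\star-1], \tag{4}
$$

*on mode sequences $s_t$ and selectors $\mathcal G_t$.*

*(a) If (4) holds with all $\mathcal G_t\ge0$, then $w_{[0,L-1]}$ is a trajectory.*

*(b) Suppose that the columns of $H_s$ affinely span $\mathcal B_s$ whenever $\mathcal B_s\neq\varnothing$. Then $w_{[0,L-1]}$ is a trajectory if and only if (4) can be satisfied with the regressor of the $t$-th window in $\mathcal R_{s_t}$ for all $t$.*

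*Proof.* By Lemma 1(a), $\mathcal B_s$ is convex, and it consists of those points of its affine hull whose regressor lies in $\mathcal R_s$. Both claims now follow from Lemma 1(b). ∎

Part (a) needs no knowledge of the partition. If the first $\rho^\star$ samples are the measured past, every plan that it allows is the true response of the plant.

For continuous systems, the same window also tolerates small errors.

**Corollary 2 (Inexact windows).** *Let $p>m$ and $\Delta(\theta)\ne0$, and let $\phi$ be continuous. There are constants $\delta_0,c>0$, depending on the system, such that any two solutions with $\|w_{[0,\rho^\star-1]}-w'_{[0,\rho^\star-1]}\|\le\delta\le\delta_0$ satisfy $\|x_{\rho^\star}-x'_{\rho^\star}\|\le c\delta$.*

*Proof.* The vector $(x,x',u)$ satisfies one of finitely many linear systems (3) up to a residual $O(\delta)$. For small $\delta_0$ that system must be solvable, because the range of a matrix is closed. The vector is then within $O(\delta)$ of an exact solution, which merges by Proposition 1. Hence $\|x_t-x_t'\|=O(\delta)$ for some $t\le\rho^\star$. A continuous PWA map is globally Lipschitz, so this bound propagates to time $\rho^\star$. ∎

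## VI. Illustrative example

Infinite lag can persist under perturbation even for continuous, contractive plants with a linear sensor. Consider (2) with $\phi=|x^1|$ and $G=0$, at the parameter value

$$
x^1_{t+1}=\tfrac14x^1_t+u_t,\qquad x^2_{t+1}=\tfrac14\big(x^2_t+|x^1_t|\big),\qquad y_t=x^1_t-x^2_t .
$$

Both modes are controllable and observable, and the state update is a contraction in the maximum norm. These properties persist for nearby $\theta$.

For any such $\theta$, let $v$ span $\ker C$, with $v^1=1$, and set $\beta=-CAv/(CE)$. Then $Av+\beta E=\alpha v$ for some $\alpha$. Nominally $\beta=0$ and $\alpha=1/4$, so $|\beta|<1$ and $\alpha>0$ nearby.

Since $B^1\ne0$, we can choose $x_0$ and the input so that $x_t^1=\alpha^t(1+\beta)/2$ for $t<T$ and $x_T^1>\alpha^T$. Apply the same input from $x_0'=x_0-v$. If $x_t-x_t'=\alpha^tv$ and $t<T$, then $|x_t^1|-|x_t'^1|=\beta\alpha^t$, and hence $x_{t+1}-x_{t+1}'=\alpha^{t+1}v$. The outputs therefore agree on $[0,T]$. At time $T$ both first coordinates are positive, so

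$$
y_{T+1}-y_{T+1}'=\alpha^T(1-\beta)\,CE\ne0 .
$$

Since $T$ is arbitrary, every system in this neighborhood has infinite lag.

For generic parameters there are two remedies. With a second sensor, five samples suffice for every input by Theorem 1. With one sensor and dither, five samples suffice almost surely by Theorem 3.

## VII. Conclusions

In the full class of PWA systems on a state-dependent partition, finite lag is generic exactly when there are more outputs than inputs. In that case, $\lfloor2n/(p-m)\rfloor+1$ is the shortest window that works generically. This gives a rule for the past horizon of PWA predictors that does not involve the number of modes.

The results do not cover a particular plant whose parameters lie in the exceptional set. The PWARX model may have exponentially many regions, and we have not quantified the constants in Corollary 2. Bounding these constants for random parameters is a natural next step toward a theory with noisy data.

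## Appendix

### A. Proof of Proposition 1

Call a solution of (3) *separated* if $x_t\ne x_t'$ for all $t\in[0,T]$. We show that, for generic $\theta$, a separated solution forces $(p-m)T\le2n$.

The idea is to follow the index of the dominant eigen-coordinate of $x_t$, and that of $x_t-x_t'$. Output equations push these indices up, and inputs can pull them down. Their sum, with a small correction, is the potential.

**Step 1: Reduction to one parameter value.** Write (3) as $J(\theta)v=J_0(\theta)$, where $v$ stacks all states and inputs, and write $x_t-x_t'=N_tv$. Over an infinite field, an affine space is not a finite union of proper affine subspaces. Hence a separated solution exists if and only if

$$
\operatorname{rank}J=\operatorname{rank}\begin{bmatrix}J&J_0\end{bmatrix}<\operatorname{rank}\begin{bmatrix}J&J_0\\N_t&0\end{bmatrix}\quad\text{for all }t\in[0,T].
$$

These matrices are polynomial in $\theta$. For generic real $\theta$, their ranks equal their ranks at any point whose entries lie in an extension field and are algebraically independent over $\mathbb R$. It therefore suffices to treat one such point.

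**Step 2: The degeneration.** Let $v_0$, $V$, $B^\circ$, $C^\circ$ and $E^\circ$ have sizes $n\times1$, $n\times n$, $n\times m$, $p\times n$ and $n\times q$, with independent indeterminates as entries. Let $\mathbb K$ be the field that they generate over $\mathbb R$. With further indeterminates, set

$$
\mathbb L=\mathbb K(b_0,\dots,b_n,\;c_1,\dots,c_n,\;\gamma_1,\dots,\gamma_n),\qquad c_0=1/b_0,\qquad a_k=b_kc_k .
$$

On the group of Laurent monomials in $b,c,\gamma$, define three homomorphisms to $\mathbb Z$:

| | $b_k$, $k\ge0$ | $c_k$, $k\ge1$ | $\gamma_k$, $k\ge1$ |
|---|---|---|---|
| $\lambda$ | $0$ | $1$ | $1$ |
| $\mathrm{wt}$ | $k+1$ | $k$ | $k+n+2$ |
| $\chi$ | $0$ | $0$ | $n+1-k$ |

Order the monomials first by $\lambda$, then by $\mathrm{wt}$, and then lexicographically. This total order respects multiplication and satisfies

$$
\begin{gathered}
1<b_0<\dots<b_n,\qquad c_0<1<c_1<\dots<c_n,\\
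1<\gamma_1<\dots<\gamma_n,\qquad 1/\gamma_1<a_1/\gamma_1<\dots<a_n/\gamma_n<1 .
\end{gathered} \tag{5}
$$

We write $r\sim r'$ if two monomials have the same $\lambda$ and the same $\chi$.

In this appendix, $|\eta|$ denotes the leading monomial of $\eta\in\mathbb L$, that is, the ratio of the largest monomials of its numerator and denominator. We set $|0|=0$, which is smaller than every monomial. Then $|\eta\eta'|=|\eta||\eta'|$ and $|\eta+\eta'|\le\max(|\eta|,|\eta'|)$, with equality if $|\eta|\neq|\eta'|$.

For a monomial $r\ge|\eta|$, let $[\eta]_r\in\mathbb K$ be the leading coefficient of $\eta$ if $|\eta|=r$, and zero otherwise. This map is $\mathbb K$-linear. For a vector, set $|v|=\max_k|v^k|$. If $v\neq0$, let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the least and greatest indices that attain the maximum. Matrices over $\mathbb K$ do not increase $|\cdot|$, and invertible ones preserve it.

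With diagonal matrices indexed by $[n]$, choose

$$
\begin{gathered}
A=V\operatorname{diag}(a)V^{-1},\qquad f=(I-A)v_0,\qquad E=VE^\circ,\\
B=V\operatorname{diag}(c)B^\circ,\qquad C=C^\circ\operatorname{diag}(\gamma)V^{-1}.
\end{gathered}
$$

Real values of the indeterminates produce every $\theta$ for which $A$ has distinct real eigenvalues outside $\{0,1\}$. These form an open set, so the entries of our $\theta$ are algebraically independent.

**Step 3: Coordinates.** Suppose that a separated solution over $\mathbb L$ exists. Define

$$
\xi_t=\mathrm{col}\big(1,V^{-1}(x_t-v_0)\big),\qquad
\zeta_t=\operatorname{diag}(\gamma)V^{-1}(x_t-x_t'),\qquad
h_t=(M_t-M_t')z_t .
$$

The vector $\xi_t$ is indexed by $[0,n]$ and $\zeta_t$ by $[n]$. Both are nonzero. Put

$$
\begin{gathered}
\nu_t=|\xi_t|=|\mathrm{col}(1,x_t)|,\qquad \mu_t=|\zeta_t|,\qquad \omega_t=\mu_t/\gamma_{\mathrm{lo}(\zeta_t)},\\
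\epsilon_t=\mathbb I\big(\nu_t>1\text{ and }\lambda(\nu_t)=0\big),\qquad \pi_t=\mathrm{lo}(\xi_t)-\epsilon_t .
\end{gathered}
$$

We have $\nu_t\ge1$, and $\mathrm{lo}(\xi_t)=0$ exactly when $\nu_t=1$. Hence $\lambda(\nu_t)\ge0$ and $\pi_t\in[0,n]$.

Fix $t<T$. We drop the subscript $t$ and use the subscript $+$ for time $t+1$. Since $|z|=\max(\nu,|u|)$ and $|z-z'|\le\mu/\gamma_1$, equations (3) give, for $k\in[n]$,

$$
\big|\xi_+^k/c_k-b_k\xi^k-(B^\circ u)^k\big|<\max(\nu,|u|), \tag{6}
$$

$$
\big|\zeta_+^k/\gamma_k-(a_k/\gamma_k)\zeta^k-(E^\circ h)^k\big|\le\mu/\gamma_1, \tag{7}
$$

$$
|C^\circ\zeta+Gh|<\mu . \tag{8}
$$

Also $\xi_+^0/c_0=b_0\xi^0$. Finally, let

$$
\begin{aligned}
\mathcal V&=\{\,|\ell(z)| : \ell\text{ is a real linear form and }\ell(z)\ne0\,\},\\
\mathcal F&=\{r\in\mathcal V: r\ne1,\ r\not\sim\nu\}.
\end{aligned}
$$

The set $\mathcal V$ contains $1$ and $\nu$. It also contains $|u|$, $|h|$ and $|Gh|$ when these are nonzero.

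**Step 4: A lemma for both recursions.**

**Lemma 2 (Motion of the dominant index).** *Let $v\ne0$, $v_+\ne0$ and $d$ be vectors over $\mathbb L$ indexed by the same integer interval. Let $(\alpha_k)$ and $(\beta_k)$ be strictly increasing monomials, and let $r_0\ge|d|$ be a monomial or zero. Set*

$$
j=\mathrm{hi}(v),\quad i=\mathrm{lo}(v_+),\quad r_-=\alpha_j|v|,\quad r_+=|v_+|/\beta_i,\quad \bar r=\max(r_-,r_+,r_0).
$$

*Let $\tau$ count how many of $r_-,r_+,r_0$ equal $\bar r$, and let $Z=\{k\in[i,j]:|d^k|<r_0\}$. If $|v_+^k/\beta_k-\alpha_kv^k-d^k|<\bar r$ for all $k$, then*

$$
i-j+\#Z\ge2-\tau .
$$

*Proof.* We have $|\alpha_kv^k|<r_-$ for $k<j$, with equality at $k=j$. Likewise $|v_+^k/\beta_k|<r_+$ for $k>i$, with equality at $k=i$.

Suppose that $r_0=\bar r$. Every $k\in[i,j]$ then lies in $Z$, except possibly $j$ when $r_-=\bar r$, and $i$ when $r_+=\bar r$. Thus $\#Z\ge(j-i+1)-(\tau-1)$, which also holds trivially if $i>j$.

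Suppose that $r_0<\bar r$. If $r_-=\bar r$, then $|v_+^j/\beta_j|=\bar r$, so $j\le i$, with equality only if $r_+=\bar r$. If $r_+=\bar r$, then $|\alpha_iv^i|=\bar r$, so $j\le i$, with equality only if $r_-=\bar r$. In both cases $i-j\ge2-\tau$. ∎

**Step 5: The state update.** Call the step *regular* if either $\lambda(\nu_+)=0$, or $\lambda(\nu_+)=\lambda(\nu)+1$ and $\chi(\nu_+)=\chi(\nu)$.

By (5) and (6), Lemma 2 applies to $\xi,\xi_+$ with $\alpha_k=b_k$, $\beta_k=c_k$, $d=\mathrm{col}(0,B^\circ u)$ and $r_0=|u|$. Here $r_-=b_j\nu$, so $r_->\nu$ and $r_-\sim\nu$. Define

$$
Z_u=Z\setminus\{0\},\qquad \sigma=\mathbb I(r_-=|u|),\qquad \kappa=\pi_+-\mathrm{hi}(\xi)+\#Z_u+\sigma .
$$

Since $r_-\notin\{1,\nu\}\cup\mathcal F$,

$$
\#\mathcal V\ge1+\mathbb I(\nu>1)+\sigma+\#\mathcal F . \tag{9}
$$

We claim the following.

**(A)** $\kappa\ge0$. If $\kappa=0$ and the step is not regular, then $|u|\in\mathcal F$, $|u|>\nu$ and $\chi(\nu_+)=\chi(|u|)$.

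First let $\lambda(\nu_+)>0$. Then $\pi_+=i\ge1$ and $Z_u=Z$, so $\kappa\ge2-\tau+\sigma$. Since $\tau=3$ implies $\sigma=1$, we get $\kappa\ge0$. Equality requires either $r_+=r_-$ or $r_+=|u|>r_-$. Since $\nu_+=c_ir_+$, the step is regular whenever $r_+\sim\nu$. A non-regular step with $\kappa=0$ therefore has $r_+=|u|>\nu$ and $|u|\not\sim\nu$, as claimed.

Now let $\lambda(\nu_+)=0$, so that the step is regular. Either $i\ge1$, $\pi_+=i-1$ and $Z_u=Z$, or $i=\pi_+=0$ and $\#Z_u\ge\#Z-1$. In both cases $\kappa\ge1-\tau+\sigma$.

- If $r_+<\bar r$, then $\tau\le1+\sigma$, so $\kappa\ge0$.
- If $r_+=\bar r$, then $r_+\ge b_j\nu>1$. This excludes $i\ge1$, which would give $\lambda(r_+)=-1$. Hence $i=0$ and $r_+=b_0$, which forces $j=0$. Then $\kappa\ge0$ by its definition.

**Step 6: The difference update.** By (5) and (7), Lemma 2 applies to $\zeta,\zeta_+$ with $\alpha_k=a_k/\gamma_k$, $\beta_k=\gamma_k$, $d=E^\circ h$ and $r_0=|h|$. Denote its set $Z$ by $Z_h$. With $l=\mathrm{lo}(\zeta)$ and $j=\mathrm{hi}(\zeta)$, we now have $r_-=a_j\gamma_l\omega/\gamma_j$ and $r_+=\omega_+$.

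By (8), $|Gh|\le\mu$. In each of the two cases below we define an integer $o$ and a monomial $e$, and we set

$$
K=\mathrm{lo}(\zeta_+)-\mathrm{lo}(\zeta)+\#Z_h+o-p .
$$

- *Case $|Gh|<\mu$.* Set $o=0$ and $e=r_-$. By (8), $C^\circ[\zeta]_\mu=0$. Any $p$ or fewer columns of $C^\circ$ are independent, so $j-l\ge p$. Hence $K\ge2-\tau$.
- *Case $|Gh|=\mu$.* Set $o=p-1-(j-l)$, which may be negative, and $e=\mu=\gamma_l\omega$. Then $K\ge1-\tau$. Moreover, $e\in\mathcal V$ and $r_-<e\le|h|$. Thus $\tau\le2$, with equality only if $\omega_+=|h|$.

In both cases, the following statements hold.

**(B1)** $\lambda(e)=\lambda(\omega)+1$ and $\chi(e)>\chi(\omega)$. Indeed, $\chi(e)-\chi(\omega)$ equals $j-l$ in the first case and $n+1-l$ in the second.

**(B2)** If $K\le0$, then $e\in\mathcal V$, or $\omega_+\in\mathcal V$, or $\omega_+=e$.

**(B3)** $K\ge-1$. If $K=-1$, then $e\in\mathcal V$ and $e\le|h|=\omega_+$.

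**Step 7: Counting cancellations.** We prove that

$$
\#Z_u+\#Z_h+o+\big(n-\mathrm{hi}(\xi)+\mathrm{lo}(\xi)-\mathbb I(\nu>1)\big)\le n+m+1-\#\mathcal V . \tag{10}
$$

For $r\in\mathcal V$, let $W_r$ be the space of real linear forms $\ell$ with $|\ell(z)|\le r$. These spaces are strictly nested. The real-linear map $\ell\mapsto[\ell(z)]_r$ on $W_r$ has kernel $\{\ell:|\ell(z)|<r\}$. Its ranks $d_r\ge1$ therefore satisfy $\sum_rd_r\le n+m+1$.

Divide the image of each map by one of its nonzero elements, and let $\mathbb K_0\subset\mathbb K$ be the field generated over $\mathbb R$ by the results. Each $r$ contributes $d_r-1$ generators, so

$$
\operatorname{trdeg}_{\mathbb R}\mathbb K_0\le n+m+1-\#\mathcal V . \tag{11}
$$

If $N$ is a real matrix and $Nz\ne0$, the leading vector $[Nz]_{|Nz|}$ is proportional to a nonzero vector over $\mathbb K_0$. This applies to $u$, $h$, $Gh$ and $\mathrm{col}(1,x)$.

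Split the indeterminates of $\mathbb K$ into four disjoint groups. The *defect* of a group is its size minus its transcendence degree over $\mathbb K_0$.

1. *The group $B^\circ$.* For $k\in Z_u$, row $k$ annihilates the leading vector of $u$. One entry of that row is therefore a $\mathbb K_0$-linear combination of the others. The defect is at least $\#Z_u$.
2. *The group $E^\circ$.* The same argument with $h$ gives a defect of at least $\#Z_h$.
3. *The group $C^\circ$.* If $|Gh|=\mu$, then $C^\circ[\zeta]_\mu=-[Gh]_\mu$. With $l,j$ as in Step 6, column $l$ is a combination of columns $l+1,\dots,j$ and one vector over $\mathbb K_0$. Its $p$ entries are thus generated by the other columns and $j-l+1$ scalars, so the defect is at least $o$. If $|Gh|<\mu$, this bound is trivial.
4. *The group $(v_0,V)$.* We have $[x]_\nu=[\,v_0\;\;V\,][\xi]_\nu$. Solve this for the column with index $\mathrm{lo}(\xi)$. That column is generated over $\mathbb K_0$ by the other columns and $\mathrm{hi}(\xi)-\mathrm{lo}(\xi)+1$ scalars. If $\nu=1$, one scalar fewer suffices, because $[\xi^0]_1=1$ and $[x]_1\in\mathbb K_0^n$. The defect is at least the term in parentheses in (10).

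Transcendence degree is subadditive over these groups. The sum of the defects is therefore at most

$$
\operatorname{trdeg}_{\mathbb R}\mathbb K-\operatorname{trdeg}_{\mathbb K_0}\mathbb K=\operatorname{trdeg}_{\mathbb R}\mathbb K_0 .
$$

Together with (11), this proves (10).

Combining (9) and (10) gives

$$
\mathrm{hi}(\xi)-\mathrm{lo}(\xi)\ge\#Z_u+\#Z_h+o+\sigma+\#\mathcal F-m .
$$

Set $X=\kappa+\#\mathcal F+\epsilon$, a sum of nonnegative integers. The definitions of $\kappa$ and $K$ now give

$$
\big(\pi_++\mathrm{lo}(\zeta_+)\big)-\big(\pi+\mathrm{lo}(\zeta)\big)\ge p-m+K+X . \tag{12}
$$

**Step 8: The potential.** It remains to absorb the possible loss $K=-1$. Let $\iota_t=1$ if

$$
\lambda(\omega_t)<0,\qquad\text{or}\qquad\lambda(\omega_t)+1=\lambda(\nu_t)\ \text{ and }\ \chi(\omega_t)<\chi(\nu_t),
$$

and let $\iota_t=0$ otherwise. We need three facts.

**(C1)** If $\iota=0$, then $\lambda(e)>0$ and $e\not\sim\nu$. In particular, $e\in\mathcal V$ then implies $e\in\mathcal F$.

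**(C2)** If the step is regular, $\iota=0$ and $\omega_+=e$, then $\iota_+=0$.

**(C3)** If the step is regular, $\epsilon=0$ and $\omega_+\in\mathcal V\setminus\mathcal F$, then $\iota_+=0$.

Fact (C1) is immediate from (B1). In (C2) and (C3) we have $\lambda(\omega_+)\ge0$, so we may assume $\lambda(\omega_+)+1=\lambda(\nu_+)$. Regularity then gives $\lambda(\omega_+)=\lambda(\nu)$ and $\chi(\nu_+)=\chi(\nu)$.

- In (C2), it follows that $\lambda(\omega)+1=\lambda(\nu)$. Since $\iota=0$, we get $\chi(\omega_+)>\chi(\omega)\ge\chi(\nu)=\chi(\nu_+)$.
- In (C3), either $\omega_+\sim\nu$ or $\omega_+=1$. In the latter case $\lambda(\nu)=0$, and $\epsilon=0$ forces $\nu=1$. In both cases $\chi(\omega_+)=\chi(\nu_+)$.

We now show that

$$
K+X+\iota-\iota_+\ge0 . \tag{13}
$$

Since $K\ge-1$ and $X\ge0$, only the three cases with $K+X\le0$ need an argument. Note that $X=0$ implies $\mathcal F=\varnothing$, $\epsilon=0$ and, by (A), a regular step.

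- *Case $X=0$, $K=-1$.* By (B3), both $e$ and $\omega_+$ lie in $\mathcal V$. Hence $\iota=1$ by (C1), and $\iota_+=0$ by (C3).
- *Case $X=0$, $K=0$.* We may assume $\iota=0$. Then $e\notin\mathcal V$ by (C1). By (B2), either $\omega_+=e$ or $\omega_+\in\mathcal V$. Hence $\iota_+=0$ by (C2) or (C3).
- *Case $X=1$, $K=-1$.* We may assume $\iota=0$. By (B3) and (C1), $e\in\mathcal F$, so $\mathcal F=\{e\}$ and $\kappa=\epsilon=0$. If the step is regular, then (C2) or (C3) applies to $\omega_+=|h|\in\mathcal V$ and gives $\iota_+=0$. Otherwise, (A) gives $e=|u|>\nu$ and $\chi(\nu_+)=\chi(e)$. Then $e\le|h|\le|z|=e$, so $\omega_+=e$. Thus $\lambda(\omega_+)>0$ and $\chi(\omega_+)=\chi(\nu_+)$, and again $\iota_+=0$.

This proves (13). Define

$$
Q_t=\pi_t+\mathrm{lo}(\zeta_t)-\iota_t\in[0,2n].
$$

By (12) and (13), $Q_{t+1}-Q_t\ge p-m$ for all $t\in[0,T-1]$. Summing gives $(p-m)T\le2n$, contrary to the hypothesis. Hence no separated solution exists. ∎

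### B. Proof of Theorem 2

For $i=1,2$, choose the nominal modes

$$
x_{t+1}=\bar x_i+A_i(x_t-\bar x_i),\qquad y_t=C_i(x_t-\bar x_i)+D_i(u_t-\bar u).
$$

The other modes are arbitrary. Under the input $\bar u$, the distinct states $\bar x_1$ and $\bar x_2$ are equilibria with output zero.

*(a)* Let $d=p-m$ and $T=\rho^\star-1$, so that $dT\le2n$. Pick distinct $\eta_1,\dots,\eta_{2n}\in(0,1)$, and set

$$
\operatorname{diag}(A_1,A_2)=\operatorname{diag}(\eta_1^d,\dots,\eta_{2n}^d),\qquad D_1-D_2=\mathrm{col}(0,I_m).
$$

For $l\in[d]$, let row $l$ of $[\,C_1\;\;{-C_2}\,]$ be $(\eta_1^{l-1},\dots,\eta_{2n}^{l-1})$, and let the other rows be zero. Here superscripts are powers.

Run one copy of the system in mode 1 and another in mode 2. The affine map

$$
(x_0,x_0',u_{[0,T-1]})\mapsto y_{[0,T-1]}-y'_{[0,T-1]}
$$

vanishes at the equilibria. After reordering rows, its linear part is block diagonal, with a $dT\times2n$ Vandermonde block and an identity block. It is therefore onto.

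Consequently, for all nearby systems, the map has a nearby zero. Append $u_T=\bar u$. In a small enough neighborhood, the two copies remain inside $\mathcal P_1$ and $\mathcal P_2$ up to time $T$, so they are true solutions, and $x_{T+1}\ne x'_{T+1}$.

By Theorem 1, an open dense subset of this neighborhood is $(T+1)$-determinable. On that subset we must have $y_T\ne y_T'$. The lag is therefore exactly $T+1=\rho^\star$.

*(b)* Take $A_i=0$, $C_i=0$ and $D_1-D_2=[\,I_p\;\;0\,]$. For nearby systems, mode $i$ has the equilibrium $(I-A_i)^{-1}(B_iu+f_i)$ under a constant input $u$. The difference of the two equilibrium outputs is an affine function of $u$. Nominally it is onto and vanishes at $\bar u$, so for nearby systems it vanishes at some $u^\ast$ near $\bar u$.

Both equilibria then lie in the interiors of their cells, and they generate the same constant trajectory for any length of time. A small change of the last input in a direction outside $\ker(D_1-D_2)$ makes the last outputs differ. Hence the lag is infinite. ∎

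### C. Proof of Theorem 3

Call $(\theta,u_{[0,\rho-1]})$ *ambiguous* if two solutions with this input share $y_{[0,\rho-1]}$ but not $x_\rho$. The ambiguous pairs form a semialgebraic set, which does not depend on $D$ or $g$.

Fix $B$ and the input. Absorb $u_t$ into the constant columns of $M_t$ and $M_t'$, and put $\psi_t=Bu_t$. For each pair of mode sequences, this gives a system (3) with no inputs. Since $p\rho>2n$, Proposition 1 shows that almost every $(A,f,C,E)$ is unambiguous.

By Fubini's theorem, the ambiguous set has measure zero, so it lies in the zero set of a nonzero polynomial $P(\theta,u)$. For generic $\theta$, the polynomial $P(\theta,\cdot)$ is nonzero, and the ambiguous inputs have measure zero. For fixed $\theta$, these inputs form a projection of a finite union of polyhedra, which is again a finite union of polyhedra. They therefore lie in a finite union $\mathcal N$ of affine hyperplanes.

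Under dithering, each input has a conditional density given the earlier inputs. Every input window thus has a joint density and avoids $\mathcal N$ almost surely. Since there are countably many windows, almost surely all of them avoid $\mathcal N$. ∎

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, 54(4), 2005.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conference*, 2019.

[3] G. Giacomelli, V. G. Lopez, S. Formentin, M. A. Müller, and V. Breschi, "Beyond shrinkage: Foundations of data-driven control for piecewise affine systems," arXiv:2605.23524, 2026.

[4] S. Paoletti, A. Lj. Juloski, G. Ferrari-Trecate, and R. Vidal, "Identification of hybrid systems: A tutorial," *European Journal of Control*, 13, 2007.

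[5] S. Paoletti, J. Roll, A. Garulli, and A. Vicino, "On the input-output representation of piecewise affine state space models," *IEEE Transactions on Automatic Control*, 55(1):60–73, 2010.

[6] A. Bemporad, G. Ferrari-Trecate, and M. Morari, "Observability and controllability of piecewise affine and hybrid systems," *IEEE Transactions on Automatic Control*, 45(10), 2000.

[7] P. J. Collins and J. H. van Schuppen, "Observability of hybrid systems and Turing machines," CWI Report MAS-E0413, 2004.

[8] R. Vidal, A. Chiuso, and S. Soatto, "Observability and identifiability of jump linear systems," *IEEE Conference on Decision and Control*, 2002.

[9] M. Babaali and M. Egerstedt, "Observability of switched linear systems," *Hybrid Systems: Computation and Control*, 2004.

[10] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Mathematics*, 898, 1981.

[11] D. Aeyels, "Generic observability of differentiable systems," *SIAM Journal on Control and Optimization*, 19(5), 1981.

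[12] J.-P. Gauthier and I. Kupka, "Observability for systems with more outputs than inputs and asymptotic observers," *Mathematische Zeitschrift*, 223, 1996.

[13] S. Ammar and J.-C. Vivalda, "On the genericity of the observability of controlled discrete-time systems," *ESAIM: Control, Optimisation and Calculus of Variations*, 11(2):161–179, 2005.

[14] J. Stark, D. S. Broomhead, M. E. Davies, and J. Huke, "Delay embeddings for forced systems. II. Stochastic forcing," *Journal of Nonlinear Science*, 13, 2003.

[15] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *Journal of Statistical Physics*, 65, 1991.

[16] D. Maclagan and B. Sturmfels, *Introduction to Tropical Geometry*, American Mathematical Society, 2015.

[17] S. Abhyankar, "On the valuations centered in a local domain," *American Journal of Mathematics*, 78, 1956.

[18] I. Markovsky, J. C. Willems, P. Rapisarda, and B. De Moor, "Algorithms for deterministic balanced subspace identification," *Automatica*, 41(5), 2005.
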